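\documentclass[12pt]{amsart}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\diff}{{\rm d}}
\newcommand{\1}{\mathbf{1}}

\title[Optimal Stopping of an Unknown Diffusion]{Optimal Stopping of an Unknown Linear Diffusion\\ with Path-Dependent Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study optimal stopping of a one-dimensional diffusion that is known only through continuously observed paths. The reward is known, bounded and continuous in time, and its horizon is finite or it is discounted. It may depend on the running maximum or on the whole past. For every recurrent regular diffusion we construct, from $n$ cycles of a single trajectory, a stopping rule whose expected loss is at most $C/\sqrt n$. A cycle is one run over the horizon followed by a return to the starting point. The constant $C$ depends only on the size of the reward, and no regularity of the scale function or speed measure is needed. For discounted rewards we obtain the same rate from $n$ independent paths, without recurrence, under a condition on hitting times that geometric Brownian motion satisfies. The rate is optimal in both settings. The rule is given by an explicit finite recursion, whose running time we do not bound.
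\end{abstract}
\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; diffusions; running maximum; local time; minimax rate.}

\section{Introduction}
Let $X=(X_t,t\ge0)$ be a one-dimensional diffusion started at $x_0$, and let $S_t=s\vee\sup_{u\le t}X_u$ with $s\ge x_0$. A basic path-dependent stopping problem is
\begin{equation}\label{eq:main}
V=\sup_\tau\E\left[\int_0^\tau e^{-qt}f(X_t,S_t)\diff t+e^{-q\tau}g(X_\tau,S_\tau)\right].
\end{equation}
We treat this problem, and its extension to rewards that depend on the entire past, when the law of $X$ is not given and only a record of its path is available.

Problems of type \eqref{eq:main} were solved by Shepp and Shiryaev \cite{SS}, Peskir \cite{Peskir} and Guo and Zervos \cite{GZ}; see \cite{RZ} for recent work. Egami and Oryu \cite{EO} asked for a direct method that applies to a general diffusion and a general reward. They regard the excursions from each level of $S$ as a one-dimensional problem in the sense of Dayanik and Karatzas \cite{DK}, and join the levels by an integral formula. That formula requires the fundamental solutions $\psi$ and $\varphi$ of the diffusion. For a general diffusion these have to be inferred from data. One then needs to know how long a record is required, and whether the answer deteriorates when the diffusion is rough or the reward has a long memory.

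The closest results concern rules described by one number. Christensen and Strauch \cite{CS} and Christensen, Dexheimer and Strauch \cite{CDS} learn an optimal threshold from a trajectory of length $T$. In \cite{CDS} the payoff is a function of the current position, the criterion is the long-run average, the volatility is one, and the drift is locally Lipschitz and points inwards. The minimax rate is $T^{-1/2}$, and it improves under a margin condition. Kohler and Walk \cite{KW} prove consistency, without a rate, for stationary ergodic sequences and finitely many exercise dates. Reinforcement learning methods are developed in \cite{DSXZ}. For independent rewards in discrete time, Jin, Kesselheim, Ma and Singla \cite{JKMS} obtain the rate $n^{-1/2}$ uniformly in the number of dates. They also show that choosing a revenue-maximizing price at each of many independent stages requires a sample proportional to the number of stages. Choosing an excursion depth at each level of $S$ resembles this second problem, so independence of the levels alone does not suggest a uniform rate.

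Our method refines the decomposition by levels. We cut the observed path at its crossings of a fine grid and splice the pieces into new paths. The $k$-th visit to a grid point is treated as a level of its own and receives its own batch of pieces. No spliced path uses a batch twice. Consequently the sampling errors met along any one path form a reversed martingale, whose variance does not grow as the grid is refined. It remains to show that the record contains enough pieces at all grid points simultaneously. This is where dimension one enters, through the martingale property of local time in the space variable.

Several ingredients have earlier sources. The recursion has the form of the random tree estimator of Broadie and Glasserman \cite{BG}. The reversed martingale is the idea of \cite{JKMS}; we need it for arbitrary path functionals and for batches of unequal sizes, met in an order that depends on the path. The arrangement of transitions in stacks is classical \cite{Billingsley}, and our local time estimates are of Ray--Knight type \cite{Knight,Ray}. No result of \cite{EO} is used in the proofs.

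Our contribution is that the answer does not deteriorate. Theorem \ref{thm:C} gives the rate $n^{-1/2}$, with one absolute constant, for all recurrent regular diffusions and all normalized bounded rewards that are continuous in time (Assumption \ref{ass}). Theorem \ref{thm:E} gives this rate for discounted rewards and possibly transient diffusions, with a constant that depends on one ratio formed from $\psi$ and $\varphi$. To our knowledge, no rate of this kind was known even for \eqref{eq:main}.

Section \ref{sec:model} states the model and the results. Section \ref{sec:tree} represents the value on spliced paths and bounds the error. Section \ref{sec:rule} constructs the rule. Section \ref{sec:general} proves the theorems and returns to \eqref{eq:main}. The appendices contain the local time estimates and the lower bounds.

\section{Mathematical Model}\label{sec:model}
Let $X$ be a regular diffusion on an interval $\II\subseteq\R$. That is, $X$ is a continuous strong Markov process with infinite lifetime, and $\p^x(T_y<\infty)>0$ for all $x,y\in\II$, where $T_y$ is the hitting time of $y$. It is \emph{recurrent} if these probabilities equal one. Skew and sticky points are allowed. The starting point $x_0$ is known, and the law of $X$ is not.

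A \emph{functional} is a Borel map $(t,\omega)\mapsto G_t(\omega)$ on $[0,\infty)\times C[0,\infty)$ whose value at time $t$ depends only on $\omega|_{[0,t]}$.

\begin{assump}\label{ass}
The reward $G$ and its envelope $D$ are known functionals such that, for every path,
\begin{enumerate}
\item[(i)] $t\mapsto G_t$ is continuous;
\item[(ii)] $t\mapsto D_t$ is nonincreasing and right-continuous, with $D_0=1$;
\item[(iii)] $|G_{t'}-G_t|\le D_t$ whenever $t'\ge t$.
\end{enumerate}
Moreover, $D_t\to0$ almost surely as $t\to\infty$.
\end{assump}

Put $G_\infty=\lim_tG_t$, $D_\infty=0$ and $V=\sup_\tau\E[G_\tau]$, where $\tau$ ranges over the $[0,\infty]$-valued stopping times of $X$. There are two main examples. A continuous reward with values in $[0,1]$ that is frozen at a maturity $H>0$ has $D_t=\1_{\{t<H\}}$. A discounted reward
\begin{equation}\label{eq:disc}
G_t=\int_0^te^{-qu}f_u\,\diff u+e^{-qt}g_t,\qquad q>0,\qquad \|f\|_\infty/q+2\|g\|_\infty\le1,
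\end{equation}
where $f$ and $g$ are functionals and $g$ is continuous in $t$, has $D_t=e^{-qt}$.

The \emph{horizon} is $\zeta=\inf\{t:D_t\le U\}$, where $U$ is uniform on $(0,1)$ and independent of $X$. Thus $0<\zeta<\infty$ and $\p(\zeta>t\mid X)=D_t$. In the two examples $\zeta$ is $H$ and an exponential time, respectively.

\subsection{Observations and Results}
We consider two schemes.
\begin{enumerate}
\item[(C)] The diffusion is recurrent and one trajectory from $x_0$ is observed for $n$ \emph{cycles}. A cycle runs until $\zeta$ and then until the next visit to $x_0$. Each cycle has its own clock and its own variable $U$, so the cycles are i.i.d.
\item[(E)] The reward is \eqref{eq:disc} and $n$ independent \emph{episodes} are observed. An episode is a path from $x_0$ up to an independent exponential time $\zeta$ of rate $q$.
\end{enumerate}
A \emph{procedure} turns the observations into a number $\widehat V$ and a stopping time $\hat\tau$, which is applied to a new independent path from $x_0$. Its \emph{regret} is $V-\E[G_{\hat\tau}]\ge0$, where the expectation includes the observations. Throughout, $C$ denotes an absolute constant that may change from line to line.

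\begin{theorem}\label{thm:C}
Under Assumption \ref{ass}, in scheme {\rm(C)}, there is a procedure depending only on $G$, $D$, $x_0$ and $n$ such that, for every recurrent regular diffusion,
\[
V-\E[G_{\hat\tau}]+\E|\widehat V-V|\le\frac{C}{\sqrt n}.
\]
\end{theorem}

If a cycle has finite mean length $t_0$, the mean observation time is $T=nt_0$ and the bound reads $C\sqrt{t_0/T}$.

\begin{theorem}\label{thm:E}
In scheme {\rm(E)} there is a procedure depending only on $f$, $g$, $q$, $x_0$ and $n$ with the following property. If $X$ is a regular diffusion and, for some $\kappa\ge1$,
\begin{equation}\label{eq:kappa}
\E^y[e^{-qT_x}]\ge\big(\E^x[e^{-qT_y}]\big)^\kappa\quad\text{whenever $x$ lies between $x_0$ and $y$ (or $x=x_0$)},
\end{equation}
then $V-\E[G_{\hat\tau}]+\E|\widehat V-V|\le C\kappa/\sqrt n$.
\end{theorem}

Recall that $\E^x[e^{-qT_y}]$ equals $\psi(x)/\psi(y)$ for $x\le y$ and $\varphi(x)/\varphi(y)$ for $x\ge y$ \cite{IM}. So \eqref{eq:kappa} compares the increments of $\log\psi$ and $\log\varphi$. Examples are in Section \ref{sec:illustration}.

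The next result, proved in Appendix \ref{app:lower}, shows that the rate cannot be improved and that recurrence cannot be dropped when only one trajectory is seen.

\begin{proposition}\label{prop:lower}
Fix $q>0$ and $x_0=0$. In each case below there are a reward \eqref{eq:disc}, with $f_t$ and $g_t$ smooth functions of $X_t$, and a constant $c>0$ such that every procedure has the stated regret for some diffusion with unit volatility and smooth drift.
\begin{enumerate}
\item[(i)] With $n$ cycles, the regret is at least $c/\sqrt n$ for a positive recurrent diffusion.
\item[(ii)] With $n$ episodes, the regret is at least $c/\sqrt n$ for a drift with values in $[\frac12,\frac32]$.
\item[(iii)] With one trajectory observed on all of $[0,\infty)$, the regret is at least $c$ for a drift with values in $[\frac12,\frac32]$.
\end{enumerate}
\end{proposition}

\subsection{Facts about Crossings}\label{sec:facts}
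Let $\Gamma_m=(x_0+2^{-m}\mathbb Z)\cap\II$, and call its points \emph{sites}. For a grid $\Gamma=\Gamma_m$ define
\[
\theta_0=0,\qquad\theta_{j+1}=\inf\{t>\theta_j:X_t\in\Gamma\setminus\{X_{\theta_j}\}\}.
\]
These times can be read from the path without knowing $\II$. A \emph{step} is the piece of path between $\theta_j$ and $\theta_{j+1}$, including its duration. In scheme (E), the step in progress at $\zeta$ is cut there and marked as \emph{killed}. Suppose that $\Gamma$ has at least two sites, and let $Q_x$ be the law of a step leaving $x$.

A \emph{unit} is an episode in scheme (E). In scheme (C) it is a \emph{loop}: the steps between two successive visits of the chain $(X_{\theta_j})$ to $x_0$. In both cases the units are i.i.d.

Given an infinite sequence of units, the \emph{stack} at $x$ is the list of the steps leaving $x$, in order of appearance. The stacks are independent, and the stack at $x$ is i.i.d.\ with law $Q_x$. Indeed, by the strong Markov property, and the lack of memory of $\zeta$ in (E), the units can be built by reading from such independent sequences. Every entry is eventually read, because every site is visited infinitely often.

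Let $K_x(l)$ be the number of steps leaving $x$ in the first $l$ units, and set
\[
a_x=\E[K_x(1)]\in(0,\infty),\qquad u_x=\p(K_x(1)\ge1).
\]
The probability $u_x$ is nonincreasing as $x$ moves away from $x_0$. Since a unit is a bounded path, $\{x:u_x\ge u\}$ is finite for each $u>0$. From now on we assume \eqref{eq:kappa} in scheme (E) and put $\kappa=1$ in scheme (C). The following lemma is proved in Appendix \ref{app:counts}.

\begin{lemma}\label{lem:counts}
The following bounds hold for every grid with at least two sites.
\begin{enumerate}
\item[(a)] $\E\big[\sup_x\big(K_x(l)/(la_x)\big)^{3/4}\big]\le C\kappa$, for all $l\ge1$ in {\rm(C)} and for $l=1$ in {\rm(E)}.
\item[(b)] For all $l\ge1$ and $u\in(0,1]$,
\[
\p\left(\Big|\frac{K_x(l)}{la_x}-1\Big|>\frac12\ \text{ for some $x$ with }u_x\ge u\right)\le\frac{C\kappa}{lu}.
\]
\end{enumerate}
\end{lemma}

\section{Representation of the Value on Spliced Paths}\label{sec:tree}
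Fix a grid. A \emph{history} $h$ is a finite sequence of steps that starts at $x_0$ and fits end to end. We write $h\xi$ for $h$ followed by the step $\xi$. A history ending in a killed step is \emph{dead} and has no extension; all others are \emph{live}. The new path produces histories $h_0=\emptyset,h_1,h_2,\dots$, and we let this sequence stay constant once it is dead.

In scheme (C), let $G(h)$ and $D(h)$ be the values of $G$ and $D$ at the end of $h$. In scheme (E), if $h$ has duration $t$, put
\[
(G(h),D(h))=\begin{cases}(g_t,\,1),&h\text{ live},\\ (f_t/q,\,0),&h\text{ dead}.\end{cases}
\]
In both schemes,
\begin{equation}\label{eq:env}
|G(h')-G(h)|\le D(h)\quad\text{whenever $h'$ extends $h$}.
\end{equation}
Also $\E[G(h_\sigma)]=\E[G_{\theta_\sigma}]$ for every stopping index $\sigma$ based on the live histories; in (E) this follows by integrating over $\zeta$. Let $V_\Gamma$ be the supremum of these expectations.

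The \emph{label} of a live history is $(x,k)$ if it ends at $x$ and exactly $k-1$ of its steps leave $x$. The property that we use is that
\begin{equation}\label{eq:norepeat}
\text{a history and a proper extension of it never have the same label.}
\end{equation}
Take deterministic integers $b(x,k)\ge0$, finitely many of them nonzero. To the label $(x,k)$ attach a \emph{batch} of $b(x,k)$ independent steps with law $Q_x$. The batches are independent of each other and of the new path. Write $b(h)$ for the size of the batch of $h$, with $b(h)=0$ if $h$ is dead. Define $\widehat V(h)=G(h)$ if $b(h)\le1$, and otherwise
\begin{equation}\label{eq:recursion}
\widehat V(h)=\max\{G(h),\widehat C(h)\},\qquad\widehat C(h)=\frac1{b(h)}\sum_{\xi\in\text{batch of }h}\widehat V(h\xi).
\end{equation}
By \eqref{eq:norepeat} the recursion has finite depth. The associated rule stops at
\begin{equation}\label{eq:rule}
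\hat\sigma=\min\{j:\widehat V(h_j)=G(h_j)\}.
\end{equation}
Its error is governed by the smallest batch that the new path meets before the horizon,
\[
b_*=\min\{b(h_j):\theta_j<\zeta\}.
\]

\begin{proposition}\label{prop:tree}
We have
\[
V_\Gamma-\E[G(h_{\hat\sigma})]+\E|\widehat V(\emptyset)-V_\Gamma|\le250\,\E\big[(1+b_*)^{-1/2}\big].
\]
\end{proposition}

\begin{proof}
Write $b_j=b(h_j)$, $\widehat V_j=\widehat V(h_j)$ and $\widehat C_j=\widehat C(h_j)$. For $i\ge0$ let $\rho_i=\min\{j:b_j\le2^i\}$. These are stopping indices of the new path alone. They decrease to $0$ as $i$ increases, and $\eta:=\rho_0$ is bounded. For $j<\eta$, with $x$ the end point of $h_j$, define
\[
\bar C_j=\int\widehat V(h_j\xi)\,Q_x(\diff\xi),\qquad v_j=\int\big(\widehat V(h_j\xi)-\bar C_j\big)^2Q_x(\diff\xi),\qquad e_j=\widehat C_j-\bar C_j .
\]

We use two filtrations. Let $\mathcal F_j$ be generated by all the batches and $h_j$. On $\{j<\eta\}$,
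\begin{equation}\label{eq:forward}
\E[\widehat V_{j+1}\mid\mathcal F_j]=\bar C_j,\qquad{\rm Var}(\widehat V_{j+1}\mid\mathcal F_j)=v_j.
\end{equation}
Let $\mathcal B_j$ be generated by the whole new path and by the batches whose labels are not those of $h_0,\dots,h_{j-1}$. This filtration decreases in $j$. By \eqref{eq:norepeat}, the function $\xi\mapsto\widehat V(h_j\xi)$ involves none of the batches of $h_0,\dots,h_j$. Hence, on $\{j<\eta\}$, the variables $\bar C_j$ and $v_j$ are $\mathcal B_{j+1}$-measurable, $e_j$ is $\mathcal B_j$-measurable, and
\begin{equation}\label{eq:backward}
\E[e_j\mid\mathcal B_{j+1}]=0,\qquad\E[e_j^2\mid\mathcal B_{j+1}]=v_j/b_j.
\end{equation}

\emph{Reduction to the accumulated error.} Put $e^*=\max_{k\le\eta}|\sum_{j<k}e_j|$. By \eqref{eq:forward}, every $(\mathcal F_j)$-stopping index $\sigma\le\eta$ satisfies
\[
\E[\widehat V_\sigma\mid\mathcal F_0]=\widehat V_0-\E\Big[\sum_{j<\sigma}\big(e_j+\widehat V_j-\widehat C_j\big)\Bigm|\mathcal F_0\Big].
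\]
The terms $\widehat V_j-\widehat C_j$ are nonnegative, and they vanish for $j<\hat\sigma\le\eta$. For any stopping index $\sigma$ of the new path, \eqref{eq:env} gives $G(h_\sigma)\le\widehat V_{\sigma\wedge\eta}+D(h_\eta)$. Therefore
\[
\widehat V_0-\E[e^*\mid\mathcal F_0]\le\E[G(h_{\hat\sigma})\mid\mathcal F_0]\le V_\Gamma\le\widehat V_0+\E[e^*\mid\mathcal F_0]+\E[D(h_\eta)].
\]
So each of the two errors in the statement is at most
\begin{equation}\label{eq:reduce}
2\E[e^*]+\E[D(h_\eta)].
\end{equation}

\emph{The total variance.} Let $\rho\le\eta$ be a stopping index of the new path and put $c=G(h_\rho)+D(h_\rho)$. By \eqref{eq:env} and \eqref{eq:recursion},
\[
0\le c-\widehat V_j\le2D(h_\rho)\quad(\rho\le j\le\eta),\qquad c-\widehat V_j\le c-\widehat C_j\quad(\rho\le j<\eta).
\]
On $\{\rho\le j<\eta\}$, equations \eqref{eq:forward} and \eqref{eq:backward} then give
\[
\E[(c-\widehat V_{j+1})^2\mid\mathcal F_j]=(c-\bar C_j)^2+v_j,\qquad
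\E[(c-\widehat V_j)^2\mid\mathcal B_{j+1}]\le(c-\bar C_j)^2+v_j/b_j.
\]
The intersection of $\{\rho\le j<\eta\}$ with any event determined by $h_\rho$ belongs to both $\mathcal F_j$ and $\mathcal B_{j+1}$. Integrate both relations over such an event, subtract, and sum over $j$. Since $v_j-v_j/b_j=(b_j-1)\E[e_j^2\mid\mathcal B_{j+1}]$, we obtain
\begin{equation}\label{eq:energy}
\E\Big[\sum_{\rho\le j<\eta}(b_j-1)e_j^2\Bigm|h_\rho\Big]\le4D(h_\rho)^2 .
\end{equation}

\emph{The maximal inequality.} On the range $\rho_{i+1}\le j<\rho_i$ we have $b_j-1\ge2^i$. Given the new path, the sums $M_k=\sum_{k\le j<\rho_i}e_j$, for $\rho_{i+1}\le k\le\rho_i$, form a reversed martingale by \eqref{eq:backward}. Doob's inequality and \eqref{eq:energy} with $\rho=\rho_{i+1}$ yield
\[
\E\big[\max_k|M_k|\bigm|h_{\rho_{i+1}}\big]\le4\cdot2^{-i/2}D(h_{\rho_{i+1}}).
\]
A partial sum from the start of this range is a difference of two values of $M$. Adding over the ranges gives
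\[
\E[e^*]\le8\sum_{i\ge0}2^{-i/2}\E[D(h_{\rho_{i+1}})]\le12\Delta,\qquad\text{where }\Delta:=\sum_{i\ge0}2^{-i/2}\E[D(h_{\rho_i})].
\]
Thus \eqref{eq:reduce} is at most $25\Delta$. Finally, $\E[D(h_{\rho_i})]=\p(\theta_{\rho_i}<\zeta)=\p(b_*\le2^i)$ in both schemes. Summing the geometric series gives $\Delta\le5\,\E[(1+b_*)^{-1/2}]$.
\end{proof}

\section{Computing the Stopping Rule}\label{sec:rule}
We now choose the grid and the batches from the observations. Put $N=\lfloor n/15\rfloor$ and $r=\lceil\sqrt N\rceil$. The \emph{default} output is $\hat\tau=0$ and $\widehat V=G_0$. Every output that we consider has total error at most $4$, so we may assume $N\ge81$ and use the default otherwise.

\subsection{Step (1): The Grid}
For a cycle or an episode, let $m^\circ$ be the least $m\ge0$ such that, on the grid $\Gamma_m$,
\begin{equation}\label{eq:mesh}
\theta_1\le\zeta,\quad\text{and}\quad|G_{t'}-G_t|<N^{-1/2}\ \text{ whenever }\theta_j\le t\le t'\le\theta_{j+1}\wedge\zeta\text{ for some }j.
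\end{equation}
The grid times of $\Gamma_m$ are grid times of $\Gamma_{m+1}$, so \eqref{eq:mesh} persists under refinement. A regular diffusion is constant on no time interval. Hence the lengths of the intervals in \eqref{eq:mesh} tend to zero uniformly as $m\to\infty$, and $m^\circ<\infty$ almost surely.

Let $\hat m$ be the largest value of $m^\circ$ among the first $N$ cycles or episodes, and take $\Gamma=\Gamma_{\hat m}$. This grid has at least two sites. Let $\pi$ be the conditional probability, given $\hat m$, that a new path has $m^\circ>\hat m$.

\begin{lemma}\label{lem:mesh}
We have $\E[\pi]\le1/(N+1)$ and $0\le V-V_\Gamma\le N^{-1/2}+\pi$.
\end{lemma}

\begin{proof}
The first bound follows from exchangeability. For the second, fix $\hat m$. Let $\rho$ be the first time $t'$ such that $|G_{t'}-G_t|\ge N^{-1/2}$ for some $t\le t'$ in the same interval $[\theta_j,\theta_{j+1}]$. If $\rho<\zeta$ then $m^\circ>\hat m$, so $\E[D_\rho]=\p(\rho<\zeta)\le\pi$. Splitting at $\rho$ and using Assumption \ref{ass}, we find
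\[
|G_{t'}-G_t|\le N^{-1/2}+D_\rho\qquad\text{whenever }\theta_j\le t\le t'\le\theta_{j+1}.
\]
For a stopping time $\tau$, the index $\sigma=\min\{j:\theta_j>\tau\}$ is a stopping index. The last display gives $\E[G_\tau]\le\E[G_{\theta_\sigma}]+N^{-1/2}+\pi$.
\end{proof}

\subsection{Step (2): The Number of Units}
In scheme (E), set $\nu=N$, $\lambda=1$ and $\pi'=0$.

In scheme (C), the number $J$ of loops completed in a cycle may have heavy tails, so we truncate it. Let $\bar J$ be the $r$-th largest value of $J$ in the second group of $N$ cycles. Let $\nu$ be the sum of $J\wedge\bar J$ over the third group of $N$ cycles. For the analysis only, put $\lambda=\E[J\wedge\bar J]$ and $\pi'=\p(J>\bar J)$, computed for a new cycle with $\Gamma$ and $\bar J$ held fixed.

\begin{lemma}\label{lem:budget}
We have $\E[\pi']\le r/(N+1)$. With probability at least $1-C/\sqrt N$,
\begin{equation}\label{eq:good0}
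\lambda\ge\tfrac12,\qquad\nu\ge\tfrac12N\lambda,
\end{equation}
and the observations not yet used contain at least $4\nu$ complete units.
\end{lemma}

\begin{proof}
Only scheme (C) needs proof. Fix $\Gamma$ and let $p=\p(J\ge\bar J)$, computed like $\pi'$. Represent $J$ as a nonincreasing function of a uniform variable. Then $\pi'\le U_{(r)}\le p$, where $U_{(r)}$ is the $r$-th smallest of $N$ independent uniforms. Hence $\E[\pi']\le r/(N+1)$ and $\E[1/p]\le N/(r-1)$.

The first condition in \eqref{eq:mesh} implies $J\ge1$, so $\p(J\ge1)\ge1-\pi$. If $\pi\le\frac12$ and $\pi'<\frac12$, it follows that $\bar J\ge1$ and $\lambda\ge\frac12$. By Markov's inequality this fails with probability at most $C/\sqrt N$.

Next, $\lambda\ge\bar Jp$ gives ${\rm Var}(J\wedge\bar J)\le\bar J\lambda\le\lambda^2/p$. So the sum of $J\wedge\bar J$ over a new group of $N$ cycles lies in $[\frac12N\lambda,\frac32N\lambda]$, except with conditional probability at most $4/(Np)$. Apply this to the third group and the twelve groups after it. The total exceptional probability is at most $52/(r-1)$. Otherwise $\nu\ge\frac12N\lambda$, and the last twelve groups contain at least $6N\lambda\ge4\nu$ loops.
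\end{proof}

\subsection{Step (3): The Batches}
Restart the clock at the first observation not yet used, and call the next $\nu$ units the \emph{pilot}. Let $A_x$ be the number of steps leaving $x$ in the pilot. Let $\Sigma$ be the set of sites visited by at least $r$ of its units. Define
\begin{equation}\label{eq:sizes}
b(x,k)=\left\lfloor\frac N2\Big(1+\frac{Nk}{A_x}\Big)^{-3/2}\right\rfloor\quad(x\in\Sigma,\ k\ge1),\qquad b(x,k)=0\quad(x\notin\Sigma).
\end{equation}
Comparison with an integral gives
\begin{equation}\label{eq:total}
\sum_{k\ge1}b(x,k)\le A_x.
\end{equation}
Form the stacks from the units that follow the pilot. Cut the stack at $x$ into consecutive batches of sizes $b(x,1),b(x,2),\dots$. The output is $\widehat V=\widehat V(\emptyset)$ and $\hat\tau=\theta_{\hat\sigma}$, computed from \eqref{eq:recursion} and \eqref{eq:rule}. In scheme (E) the new path is not actually killed: we apply \eqref{eq:rule} to its live histories, and put $\hat\tau=\infty$ if none of them triggers a stop. If the observations are too short to complete the pilot or to fill the batches, we use the default.

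\section{General Solution}\label{sec:general}
\begin{proof}[Proof of Theorems \ref{thm:C} and \ref{thm:E}]
Extend the observations to an infinite sequence of units. The \emph{ideal} procedure follows Section \ref{sec:rule} but takes whatever it needs from this sequence. Given the data of Steps (1) and (2) and the pilot, its batches satisfy the hypotheses of Section \ref{sec:tree}. We show that the two procedures usually coincide, and then bound the error of the ideal one.

Condition on the data of Steps (1) and (2), and suppose that \eqref{eq:good0} holds. Then $\nu\ge N/4\ge2r$.

\emph{There are enough steps.} Put
\[
\Sigma^-=\{x:\nu u_x\ge2r\},\qquad\Sigma^+=\{x:\nu u_x\ge r/2\}.
\]
The number of pilot units that visit $x$ is binomial with mean $\nu u_x$, and it is nonincreasing as $x$ moves away from $x_0$. On each side of $x_0$, apply Chebyshev's inequality at the last site of $\Sigma^-$ and at the first site outside $\Sigma^+$, if there is one. Also apply Lemma \ref{lem:counts}(b) with $l=\nu$ and $u=r/(2\nu)$. We find that, except with probability $C\kappa/r$,
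\begin{equation}\label{eq:good1}
\Sigma^-\subseteq\Sigma\subseteq\Sigma^+,\qquad\tfrac12\nu a_x\le A_x\le\tfrac32\nu a_x\quad(x\in\Sigma^+).
\end{equation}
By the same lemma with $l=3\nu$, the next $3\nu$ units contain at least $\frac32\nu a_x$ steps leaving each $x\in\Sigma^+$, except with probability $C\kappa/r$. By \eqref{eq:total} these steps fill all the batches. Together with Lemma \ref{lem:budget}, this shows that the actual and ideal procedures differ with probability at most $C\kappa/\sqrt N$.

\emph{The new path meets large batches.} Now condition also on a pilot satisfying \eqref{eq:good1}, and let $K_x(\cdot)$ refer to the new path. Let $L$ be the number of its units that begin before $\zeta$. Put $L'=L\wedge(\bar J+1)$ in (C) and $L'=L=1$ in (E). In (C) we have $L\le J+1$. Hence, in both schemes,
\[
\p(L\ne L')\le\pi',\qquad\E[L']\le\lambda+1\le3\lambda.
\]
The event $\{L'>i\}$ is independent of the units after the $i$-th, so Wald's identity applies. A unit leaves $\Sigma^-$ with probability at most $4r/\nu$. Therefore one of the first $L'$ units does so with probability at most $12\lambda r/\nu\le24r/N$.

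Suppose that $L=L'$ and that these units stay in $\Sigma^-$. Every label $(x,k)$ met before $\zeta$ then has $x\in\Sigma^-$ and $k\le K_x(L')$. By \eqref{eq:good0} and \eqref{eq:good1} we have $A_x\ge N\lambda a_x/4$, so \eqref{eq:sizes} gives
\begin{equation}\label{eq:bstar}
(1+b_*)^{-1/2}\le\sqrt{2/N}\,(1+4Z)^{3/4},\qquad Z:=\sup_x\frac{K_x(L')}{\lambda a_x}.
\end{equation}
Group the units of the new path into blocks of $l=\lceil\lambda\rceil\le2\lambda$ units. Let $Z_i$ be the supremum over $x$ of the number of steps leaving $x$ in block $i$, divided by $la_x$. Then $Z\le2\sum_{i\le\lceil L'/l\rceil}Z_i$ and $\E\lceil L'/l\rceil\le4$. Subadditivity of $z\mapsto z^{3/4}$, Wald's identity and Lemma \ref{lem:counts}(a) give
\[
\E[Z^{3/4}]\le2^{3/4}\cdot4\,\E[Z_1^{3/4}]\le C\kappa.
\]
Hence, under the present conditioning,
\[
\E\big[(1+b_*)^{-1/2}\big]\le\frac{C\kappa}{\sqrt N}+\pi'+\frac{24r}N .
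\]

By Proposition \ref{prop:tree} and Lemma \ref{lem:mesh}, the conditional total error of the ideal procedure is at most $C(\kappa/\sqrt N+\pi+\pi')$ when \eqref{eq:good0} and \eqref{eq:good1} hold. The exceptional events have probability at most $C\kappa/\sqrt N$, and the error on them is at most $4$. Taking expectations and using $\E[\pi+\pi']\le C/\sqrt N$ completes the proof.
\end{proof}

\subsection{Illustration: The Diffusion and Its Maximum}\label{sec:illustration}
In \eqref{eq:main}, let $q>0$, let $f$ be bounded and Borel, and let $g$ be bounded and continuous. Put $B=\|f\|_\infty/q+2\|g\|_\infty$. After division by $B$ the reward has the form \eqref{eq:disc}. The regret is therefore at most $CB/\sqrt n$ from $n$ cycles of any recurrent regular diffusion, such as an Ornstein--Uhlenbeck process. It is at most $CB\kappa/\sqrt n$ from $n$ episodes under \eqref{eq:kappa}. Nothing is assumed about the shape of the stopping region or about smooth fit. The same bounds hold if $f$ and $g$ also depend on time, the running minimum, a running average or a maximum over a moving window, provided that $g$ remains continuous along paths.

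For geometric Brownian motion, $\psi(x)=x^{\gamma_1}$ and $\varphi(x)=x^{\gamma_0}$ with $\gamma_0<0<\gamma_1$, and \eqref{eq:kappa} holds with
\[
\kappa=\max\{\gamma_1/|\gamma_0|,\ |\gamma_0|/\gamma_1\}.
\]
For the parameters $(\mu,\sigma,q)=(0.05,0.25,0.15)$ used in \cite{EO}, this is less than $1.32$.

More generally, let $\diff X_t=\mu(X_t)\diff t+\sigma(X_t)\diff W_t$ on $\R$, with Borel coefficients satisfying $|\mu|\le M$ and $1/M\le\sigma\le M$. The processes $e^{-qt\pm\alpha X_t}$ are supermartingales for small $\alpha>0$ and submartingales for large $\alpha$. Optional stopping gives
\[
e^{-\alpha_2|y-x|}\le\E^x[e^{-qT_y}]\le e^{-\alpha_1|y-x|},
\]
with $0<\alpha_1\le\alpha_2$ depending only on $M$ and $q$. Thus \eqref{eq:kappa} holds with $\kappa=\alpha_2/\alpha_1$. The condition is invariant under monotone changes of variable, so it also holds for $e^X$.

\begin{remark}
If $g$ is unbounded, as for a lookback option, the procedure can be applied to $g$ truncated at $\pm K$. The regret bound then holds with $\|g\|_\infty$ replaced by $K$ and with the additional term $2\,\E[\sup_te^{-qt}(|g(X_t,S_t)|-K)^+]$, when this is finite. We do not claim the rate $n^{-1/2}$ in this case.
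\end{remark}

\begin{remark}
The theorems concern the amount of data. A direct evaluation of \eqref{eq:recursion} takes time exponential in its depth, and the constant $C$ from our proof is large. We do not know whether the factor $\kappa$ in Theorem \ref{thm:E} is necessary.
\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:counts}}\label{app:counts}
Number the sites by consecutive integers, with $x_0$ as $0$. By symmetry it suffices to treat $x\ge0$. In scheme (C) we have $K_0(l)=l$ and $a_0=1$, so there we take $x\ge1$.

Give each step an independent standard exponential holding time. The sequence of sites visited by a unit becomes a continuous-time Markov chain. Let $\Lambda_x(l)$ be the time spent at $x$ in $l$ units, and write $\Lambda_x=\Lambda_x(1)$. Then
\begin{equation}\label{eq:jensen}
K_x(l)=\E[\Lambda_x(l)\mid\text{steps}].
\end{equation}
Given that the unit visits $x$, the variable $\Lambda_x$ is exponential. Hence
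\begin{equation}\label{eq:second}
\E[(\Lambda_x/a_x)^2]=2/u_x.
\end{equation}

Consider one unit. Let $\mathcal H_x$ be generated by the chain with the time spent above $x$ deleted. These $\sigma$-fields increase with $x$. In (E), let $d$ be the site from which the killed step leaves; in (C), put $d=-\infty$. For $z\ge x$ let $w=w(x,z)$ be the probability that the chain started at $z$ reaches $x$ before it is killed. We claim that
\begin{equation}\label{eq:RK}
\E[\Lambda_z/a_z\mid\mathcal H_x]=w\,\Lambda_x/a_x+\beta\,\1_{\{d\ge x\}},
\end{equation}
with a constant $\beta=\beta(x,z)\in[0,1/u_z]$.

For $z=x$ take $\beta=0$. For $z>x$, the sojourns above $x$ that return to $x$ form a Poisson process in the time spent at $x$, independent of $\mathcal H_x$. A sojourn that does not return can occur only on $\{d\ge x\}\in\mathcal H_x$, and its conditional law depends on nothing else in $\mathcal H_x$. So the left side of \eqref{eq:RK} has the form $\alpha\Lambda_x/a_x+\beta\1_{\{d\ge x\}}$, the first term coming from the returning sojourns. By the Markov property, each visit to $z$ belongs to a returning sojourn with probability $w$. Taking expectations therefore gives $\alpha=w$ and $\beta\,\p(d\ge x)=1-w$. In (C), $w=1$ and we take $\beta=0$. In (E), $w<1$ and $\p(d\ge x)\ge u_z(1-w)$, so $\beta\le1/u_z$.

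\emph{Scheme} (C). By \eqref{eq:RK}, $\Lambda_x(l)/(la_x)$ is a nonnegative martingale in $x\ge1$ with mean one. Let $z$ be the last site with $u_z\ge u$. Doob's inequality, \eqref{eq:second}, and Jensen's inequality applied to \eqref{eq:jensen} give
\[
\E\Big[\max_{1\le x\le z}\Big|\frac{K_x(l)}{la_x}-1\Big|^2\Big]\le\frac8{lu}.
\]
This proves (b).

Given the steps, $\Lambda_x(l)$ is a sum of $K_x(l)$ standard exponentials. By the Paley--Zygmund inequality it is at least $K_x(l)/2$ with conditional probability at least $1/8$. Use this at a site where $K_x(l)/a_x$ is largest. The maximal inequality for nonnegative martingales then gives
\[
\p\Big(\sup_{x\ge1}\frac{K_x(l)}{la_x}>y\Big)\le8\,\p\Big(\sup_{x\ge1}\frac{\Lambda_x(l)}{la_x}>\frac y2\Big)\le\frac{16}y .
\]
This proves (a).

\emph{Scheme} (E). For $j\ge0$ let $I_j=\{x\ge0:2^{-(j+1)/\kappa}<u_x\le2^{-j/\kappa}\}$. Suppose that $I_j$ is nonempty, with first site $x_1$ and last site $z$. For $x\in I_j$ we have $\E^x[e^{-qT_z}]=u_z/u_x\ge2^{-1/\kappa}$. Hence $u_{x_1}\le2u_z$, and $w(x,z)=\E^z[e^{-qT_x}]\ge\frac12$ by \eqref{eq:kappa}.

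Sum \eqref{eq:RK} over $l$ episodes. The left side becomes a martingale $M_x$, $x\in I_j$, with mean $l$ and terminal variance at most $2l/u_z$. Let $R_x$ be the number of these episodes with $d\ge x$. Subtracting the means, we get
\[
|\Lambda_x(l)/a_x-l|\le2|M_x-l|+\frac2{u_z}\,|R_x-\E[R_x]|.
\]
Doob's inequality gives $\E[\max_x|M_x-l|^2]\le8l/u_z$. To bound the second term, symmetrize with independent random signs. Given the values of $d$, the symmetrized sums are partial sums of at most $R_{x_1}$ signs. Doob's inequality then gives
\[
\E\big[\max_{x\in I_j}|R_x-\E[R_x]|^2\big]\le16\,\E[R_{x_1}]\le16\,lu_{x_1}\le32\,lu_z.
\]
Combining these bounds with \eqref{eq:jensen}, we obtain
\begin{equation}\label{eq:block}
\E\Big[\max_{x\in I_j}\Big|\frac{K_x(l)}{la_x}-1\Big|^2\Big]\le\frac{C\,2^{j/\kappa}}{l}.
\end{equation}
The sites with $u_x\ge u$ lie in the sets $I_j$ with $2^{j/\kappa}\le1/u$. Summing \eqref{eq:block} over these $j$ proves (b).

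For $l=1$, the variable $\max_{x\in I_j}K_x(1)/a_x$ has second moment at most $C2^{j/\kappa}$. It is nonzero with probability at most $2^{-j/\kappa}$. By H\"older's inequality its moment of order $3/4$ is at most
\[
C\,(2^{j/\kappa})^{3/8}(2^{-j/\kappa})^{5/8}=C\,2^{-j/(4\kappa)}.
\]
Summing over $j$ proves (a).\qed

\section{On the Optimality of the Rate}\label{app:lower}
We prove Proposition \ref{prop:lower} by a two-point comparison. Let $\mu_0(x)=-x$ in case (i) and $\mu_0\equiv1$ in cases (ii) and (iii). Take a smooth compactly supported $g$ with $g'(0)\ne0$, and put $f=qg-\mu_0g'-\frac12g''$. Scale $g$ so that $|g'|\le1$ and the normalization in \eqref{eq:disc} holds. For $0<\delta\le\frac12$ let $\p_\pm$ refer to the diffusions
\[
\diff X_t=(\mu_0\pm\delta g')(X_t)\,\diff t+\diff W_t .
\]
By It\^o's formula,
\[
\E_\pm[G_\tau]=g(0)\pm\delta\,\E_\pm[\Theta_\tau],\qquad\Theta_t=\int_0^te^{-qu}g'(X_u)^2\,\diff u.
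\]
So it is optimal never to stop under $\p_+$, and to stop at once under $\p_-$.

Let $\varepsilon$ be the total variation distance between the two joint laws of the observations and the new path on $[0,1]$. Since $0\le\Theta_1\le1$, the sum of the two regrets of any procedure is at least
\[
\delta\,\E_+[\Theta_1-\Theta_{\hat\tau\wedge1}]+\delta\,\E_-[\Theta_{\hat\tau\wedge1}]\ge\delta\,(\E_+[\Theta_1]-\varepsilon).
\]
The quantity $\E_+[\Theta_1]$ is positive and continuous in $\delta\in[0,\frac12]$, so it is at least some $c_0\in(0,1]$. By Girsanov's theorem and Pinsker's inequality, $\varepsilon\le\delta\sqrt{1+E}$, where $E$ is any upper bound for the $\p_+$-expected integral of $g'(X_t)^2$ over the observed time. Such a bound is available uniformly in $\delta$ in each case.

In case (i), the scale and speed densities are within constant factors of those of the Ornstein--Uhlenbeck process. Hence $\E^x_+[T_0]$ is at most a constant times $1+|x|$. Since $\E_+|X_\zeta|$ is also bounded, the mean length of a cycle is at most some $t_0$, and we take $E=nt_0$. In case (ii) we take $E=n/q$. In case (iii) the drift is at least $\frac12$, so the total expected time in the support of $g'$ is bounded, and we take $E$ to be a constant.

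Choose $\delta=c_0/(2\sqrt{1+E})$. Then $\varepsilon\le c_0/2$, and one of the two regrets is at least $c_0^2/(8\sqrt{1+E})$. This proves all three statements.\qed

\end{document}
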